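# How often must a learner return to wrong conjectures?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlucci, Jain, Kinber and Stephan proved that a learner of languages from positive data loses power if it may never return to an abandoned wrong conjecture. We determine how many returns are needed. For explanatory learning the answer is always none, one, or unboundedly many: any finite bound on the number of returns to wrong conjectures can be reduced to a single return in total. All three cases occur, and the lower bounds hold even against behaviourally correct learners. The same collapse holds for vacillatory learning, whereas for behaviourally correct learning each additional return adds power. We also answer the three questions left open by these authors. There is a decisively and explanatorily learnable class on which every *consistent* behaviourally correct learner returns to wrong conjectures unboundedly often. Hence consistency restricts both decisive and Wr-decisive behaviourally correct learning. Finally, a vacillatory learner that never returns to an overgeneralizing conjecture can be replaced by a non U-shaped behaviourally correct learner.

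## 1 Introduction

A learner is U-shaped if it finds the right conjecture, gives it up and later comes back to it. The pattern is familiar from the acquisition of irregular verbs by children. In Gold's model of learning in the limit [11], one can ask whether such detours are ever unavoidable. Osherson, Stob and Weinstein [14] called a learner *decisive* if it comes back to no abandoned conjecture at all. Fulk, Jain and Osherson [10] showed that decisiveness restricts behaviourally correct (**TxtBc**) learning. Baliga, Case, Merkle, Stephan and Wiehagen [1] showed the same for explanatory (**TxtEx**) learning. They also proved that a **TxtEx**-learner never has to return twice to the *same* conjecture, which puts no bound on the total number of returns.

Carlucci, Jain, Kinber and Stephan [4] singled out returns to *wrong* conjectures. Write **WrD** for the requirement that there be none. Their main results on this requirement are

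$$\mathbf{WrDEx}=\mathbf{DecEx}\qquad\text{and}\qquad \mathbf{TxtEx}\not\subseteq\mathbf{WrDBc}.$$

Thus some **TxtEx**-learnable class forces every **TxtBc**-learner to make at least one wrong return. They closed with three questions, whose notation is recalled in Section 3.

(a) Is $\mathbf{ConsWrDBc}=\mathbf{WrDBc}$?

(b) Is $\mathbf{ConsDecBc}=\mathbf{DecBc}$?

(c) Is $\mathbf{OGDFex}_a\subseteq\mathbf{NUShBc}$ for $a\ge 3$ and for $a=*$?

Since then, Kötzing and Palenta [12] have separated decisive from strongly decisive explanatory learning. Kötzing, Schirneck and Seidel [13] have shown that several restrictions on **TxtBc**-learners are compatible with consistency, and Doskoč and Kötzing [8] have mapped the relations between the usual restrictions on such learners. We know of no earlier answer to (a)–(c), and of no earlier classification by the total number of returns.

We consider learners that make at most $k$ returns on each text ($\mathbf{Dec}^k$), and learners that make at most $k$ wrong returns on each text ($\mathbf{WrD}^k$). Our main result is

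$$\mathbf{WrDEx}\subset\mathbf{Dec}^1\mathbf{Ex}=\mathbf{WrD}^1\mathbf{Ex}=\mathbf{WrD}^2\mathbf{Ex}=\cdots\subset\mathbf{TxtEx},$$

where the two proper inclusions hold in the strong forms

$$\mathbf{Dec}^1\mathbf{Ex}\not\subseteq\mathbf{WrDBc}\qquad\text{and}\qquad\mathbf{TxtEx}\not\subseteq\bigcup_k\mathbf{WrD}^k\mathbf{Bc}.$$

Each of these strengthens the separation from [4]. We also answer (a) and (b) negatively and (c) positively.

Several of our tools come from earlier work. The basic way of forcing a return (Lemma 7) is from [10]. Sorting languages by their least non-element, and placing a learner's own conjectures in the class, is the method of [1]; a priority version of it appears in [12]. Spoiling a conjecture that is found to be unstable, known as poisoning, is used in [1,6,12].

Sections 2 and 3 give the definitions and two general lemmas. Section 4 proves the main result (Theorems 11 and 13) and characterizes the classes for which one return suffices. Section 5 extends the collapse to vacillatory learners (Theorem 16) and answers (c) (Theorem 19). Section 6 shows that there is no collapse for behaviourally correct learners (Theorem 21). Section 7 answers (a) and (b) (Theorem 25). Section 8 gives a summary and two further questions.

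## 2 Notation and Preliminaries

For recursion theory we follow [15]. The set of natural numbers is $\mathbb N$, and $[0,s]=\{0,\ldots,s\}$. The symbol $\subset$ means proper inclusion, and $\langle\cdot,\cdot\rangle$ is a recursive pairing bijection. We fix an acceptable numbering $W_0,W_1,\ldots$ of the r.e. sets, or *languages*, and call $i$ a *grammar* for $W_i$. The set $W_{i,s}$ consists of the numbers below $s$ that are enumerated into $W_i$ within $s$ steps. Each finite set has a fixed, effectively given *canonical* grammar. We use the s-m-n theorem without comment.

A *sequence* is a finite string over $\mathbb N\cup\{\#\}$, and a *text* is an infinite one. The *content* of a sequence or text is the set of numbers in it. A text *for* $L$ is a text with content $L$. We write $T[n]$ for the initial segment of $T$ of length $n$, and likewise $\sigma[n]$. Further, $\lambda$ is the empty sequence, $|\sigma|$ is the length of $\sigma$, and $\sigma\subseteq\tau$ says that $\tau$ extends $\sigma$. The set of sequences with content included in $X$ is $\mathrm{SEG}(X)$. The position of $\sigma$ in a fixed recursive one-one list of all sequences is $\mathrm{ind}(\sigma)$.

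A *learner* $\mathbf M$ is a recursive map from sequences to grammars. Its *conjecture* on $\sigma$ is the set $W_{\mathbf M(\sigma)}$. As in [4], learners are total, except that a consistent learner need only be defined on initial segments of texts for the languages to be learned.

**Definition 1** [5,7,11] Let $T$ be a text for $L$.

(a) $\mathbf M$ **TxtBc**-*identifies* $T$ if $W_{\mathbf M(T[n])}=L$ for almost all $n$.

(b) $\mathbf M$ $\mathbf{TxtFex}_a$-*identifies* $T$ if there is a set of at most $a$ grammars for $L$ that contains $\mathbf M(T[n])$ for almost all $n$. For $a=*$, any finite set is allowed.

(c) **TxtEx** is $\mathbf{TxtFex}_1$.

A learner identifies a language if it identifies every text for it, and a class if it identifies every member. The name of a criterion also denotes the collection of classes that some learner identifies under it.

The following is a standard consequence of the locking sequence argument. One takes for $A$ the content of a **TxtBc**-locking sequence for $\mathbb N$.

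**Lemma 2** (Based on [2]) *If $\mathbb N\in\mathcal L\in\mathbf{TxtBc}$, then there is a finite set $A$ whose only superset in $\mathcal L$ is $\mathbb N$.*

## 3 Decisive learning and learning with a bounded number of returns

We first recall the known restrictions.

**Definition 3** [1,4,14] Say that $\mathbf M$ *comes back to* $X$ on $T$ if there are $l<m<n$ with $W_{\mathbf M(T[l])}=W_{\mathbf M(T[n])}=X\ne W_{\mathbf M(T[m])}$. On a text $T$ for $L$, the learner $\mathbf M$ is

(a) *decisive* (**Dec**) if it comes back to no set;

(b) *Wr-decisive* (**WrD**) if it comes back to no set other than $L$;

(c) *non U-shaped* (**NUSh**) if it does not come back to $L$;

(d) *OG-decisive* (**OGD**) if it comes back to no proper superset of $L$;

(e) *consistent* (**Cons**) if $\mathrm{content}(T[n])\subseteq W_{\mathbf M(T[n])}$ for all $n$.

Next we count returns.

**Definition 4** (a) A sequence $\sigma$ of length $n>0$ is a *return* of $\mathbf M$ if $W_{\mathbf M(\sigma)}\ne W_{\mathbf M(\sigma[n-1])}$ and $W_{\mathbf M(\sigma)}=W_{\mathbf M(\sigma[m])}$ for some $m<n$.

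(b) A *return on* $T$ is an initial segment $\sigma$ of $T$ that is a return. It is *wrong* if $W_{\mathbf M(\sigma)}\neq\mathrm{content}(T)$.

(c) For $k\in\mathbb N$, $\mathbf M$ satisfies $\mathbf{Dec}^k$ on $T$ if it has at most $k$ returns on $T$. It satisfies $\mathbf{WrD}^k$ on $T$ if it has at most $k$ wrong returns on $T$.

**Definition 5** Let $\mathbf R$ be one of these restrictions or a conjunction of them, and let $\mathbf J\in\{\mathbf{Ex},\mathbf{Fex}_a,\mathbf{Bc}\}$. A learner $\mathbf{RJ}$-*identifies* $\mathcal L$ if it $\mathbf{TxtJ}$-identifies $\mathcal L$ and satisfies $\mathbf R$ on all texts for members of $\mathcal L$.

Suppose that $\sigma\subset\sigma'\subset\sigma''$ and $W_{\mathbf M(\sigma)}=W_{\mathbf M(\sigma'')}\ne W_{\mathbf M(\sigma')}$. Then the shortest $\tau$ with $\sigma'\subset\tau\subseteq\sigma''$ and $W_{\mathbf M(\tau)}=W_{\mathbf M(\sigma)}$ is a return. In particular, $\mathbf{Dec}^0$ is $\mathbf{Dec}$ and $\mathbf{WrD}^0$ is $\mathbf{WrD}$.

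We will use the following result, which is also stated as Proposition 18 of [4].

**Proposition 6** [1] *If $\mathbb N\in\mathcal L\in\mathbf{TxtEx}$, then $\mathcal L\in\mathbf{DecEx}$.*

The next lemma is our usual way of forcing a return.

**Lemma 7** (Based on [10]) *Suppose that $\mathrm{content}(\sigma)\subset W_{\mathbf M(\sigma)}$ and that $\mathbf M$ $\mathbf{TxtBc}$-identifies both sets. Then some proper extension of $\sigma$ in $\mathrm{SEG}(W_{\mathbf M(\sigma)})$ is a return of $\mathbf M$.*

**Proof.** For some $j$, the conjecture on $\sigma\#^j$ is $\mathrm{content}(\sigma)$. Continue $\sigma\#^j$ to a text for $W_{\mathbf M(\sigma)}$. On this text $\mathbf M$ eventually conjectures $W_{\mathbf M(\sigma)}$ again. ∎

**Definition 8** A class $\mathcal L$ is *dense in* $U\subseteq\mathbb N$ if for every finite $A\subseteq U$ there are infinitely many $L\in\mathcal L$ with $A\subseteq L\subseteq U$.

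On a dense class, a learner with a bounded number of wrong returns can be led to a point after which it has no returns. Part (a) below extends Lemma 20 of [4].

**Lemma 9** *Suppose that $\mathcal L$ is dense in $U$ and $\mathbf M$ $\mathbf{WrD}^k\mathbf{Bc}$-identifies $\mathcal L$.*

(a) *Each $\sigma\in\mathrm{SEG}(U)$ has at most $k$ returns among its initial segments.*

(b) *For each finite family $\mathcal F$ of sets there is a $\rho\in\mathrm{SEG}(U)$ with the following two properties. No proper extension of $\rho$ in $\mathrm{SEG}(U)$ is a return, and $W_{\mathbf M(\sigma)}\notin\mathcal F$ whenever $\rho\subseteq\sigma\in\mathrm{SEG}(U)$.*

**Proof.** (a) Choose $L\in\mathcal L$ that includes $\mathrm{content}(\sigma)$ and is conjectured on no initial segment of $\sigma$. On a text for $L$ extending $\sigma$, all the returns in question are wrong.

(b) For $\sigma\in\mathrm{SEG}(U)$, count the returns among its initial segments, and count the members of $\mathcal F$ conjectured on its initial segments. Both numbers are bounded, and neither decreases when $\sigma$ is extended. Choose $\rho_0$ maximizing their sum. Then both numbers are constant on the extensions of $\rho_0$ in $\mathrm{SEG}(U)$.

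Take $L\in\mathcal L-\mathcal F$ with $\mathrm{content}(\rho_0)\subseteq L\subseteq U$. Extend $\rho_0$ to some $\rho\in\mathrm{SEG}(L)$ on which $\mathbf M$ conjectures $L$. No proper extension of $\rho$ in $\mathrm{SEG}(U)$ is a return. If a member of $\mathcal F$ were conjectured on such an extension, it would already have been conjectured on an initial segment of $\rho_0$. It is not the conjecture on $\rho$, so there would be a further return, which is impossible. ∎

## 4 Explanatory Learning

We begin with the collapse to a single return. For a finite set $A$, let $\mathcal L_A=\{L\in\mathcal L\mid A\subseteq L\}$.

**Lemma 10** *Suppose that $\mathcal L\in\mathbf{TxtEx}$ and $\mathcal L_A\in\mathbf{DecEx}$ for some finite set $A$. Then $\mathcal L\in\mathbf{Dec}^1\mathbf{Ex}$.*

**Proof.** We may assume that $A\neq\emptyset$ and, by Proposition 6, that $\mathbb N\notin\mathcal L$. Let $\mathbf M$ **TxtEx**-identify $\mathcal L$, and let $\mathbf N$ **DecEx**-identify $\mathcal L_A$.

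We may also assume that $\mathbf N$ never conjectures $\mathbb N$ on a text for a member of $\mathcal L_A$. If it does, let $\rho$ be a later initial segment of that text on which it has abandoned $\mathbb N$. Replace $A$ by $A\cup\mathrm{content}(\rho)$ and $\mathbf N$ by $\sigma\mapsto\mathbf N(\rho\sigma)$. Decisiveness of the original learner gives the assumption.

The new learner $\mathbf M'$ uses poisoned conjectures of $\mathbf M$ until all of $A$ has appeared. The poisoned sets are almost disjoint, so one sufficiently large datum excludes all but one of them. Only after seeing such a datum does $\mathbf M'$ follow $\mathbf N$.

For a sequence $\alpha$, put

$$V_\alpha=\mathrm{content}(\alpha)\cup W_{\mathbf M(\alpha)},\qquad V_{\alpha,s}=\mathrm{content}(\alpha)\cup W_{\mathbf M(\alpha),s}.$$

Let $s_\alpha$ be the least $s\ge\max(A\cup\mathrm{content}(\alpha))$ such that

- $A\subseteq V_{\alpha,s}$, or
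- $\mathbf M(\alpha\tau)\ne\mathbf M(\alpha)$ for some $\tau\in\mathrm{SEG}(V_{\alpha,s})$ with $\mathrm{ind}(\tau)\le s$.

Let $s_\alpha=\infty$ if there is no such $s$. The relation $s_\alpha\le s$ is decidable. Put $C_\alpha=\{\langle\mathrm{ind}(\alpha),z\rangle\mid z\in\mathbb N\}$ and

$$H_\alpha=\begin{cases}V_\alpha,&\text{if }s_\alpha=\infty;\\ [0,s_\alpha]\cup C_\alpha,&\text{otherwise.}\end{cases}$$

In the second case $V_{\alpha,s_\alpha}\subseteq[0,s_\alpha]$, so a grammar $h(\alpha)$ for $H_\alpha$ can be computed from $\alpha$. Note that $H_\alpha\ne\mathbb N$, and that $A\subseteq H_\alpha$ iff $s_\alpha<\infty$.

Let $T$ be a text for $L\in\mathcal L$.

*Before $A$ has appeared.* Put $\alpha_0=\lambda$. Suppose there is a $\tau\in\mathrm{SEG}(\mathrm{content}(T[n+1]))$ with $\mathrm{ind}(\tau)\le n+1$ and $\mathbf M(\alpha_n\tau)\ne\mathbf M(\alpha_n)$. Then take the first such $\tau$ and put $\alpha_{n+1}=\alpha_n\tau T[n+1]$. Otherwise put $\alpha_{n+1}=\alpha_n$. This is the usual search for a locking sequence [2,9]. As long as $A\not\subseteq\mathrm{content}(T[n])$, let $\mathbf M'(T[n])=h(\alpha_n)$.

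If $m<n$ and $\alpha_m\ne\alpha_n$, then $H_{\alpha_m}\ne H_{\alpha_n}$, for the following reasons.

- If $s_{\alpha_m}$ and $s_{\alpha_n}$ are both finite, the two sets are finite variants of disjoint infinite sets.
- If exactly one is finite, exactly one of the two sets includes $A$.
- If both are infinite, note that $\alpha_n$ extends some $\alpha_m\tau$ with $\mathbf M(\alpha_m\tau)\ne\mathbf M(\alpha_m)$. Then $\mathrm{content}(\tau)$ is included in $V_{\alpha_n}$ but not in $V_{\alpha_m}$.

As $\alpha_0\subseteq\alpha_1\subseteq\cdots$, there is no return in this period.

Suppose that $A\not\subseteq L$, so that this period never ends. The $\alpha_n$ converge, since otherwise their union would be a text for $L$ on which $\mathbf M$ diverges. The limit $\alpha$ lies in $\mathrm{SEG}(L)$ and satisfies $\mathbf M(\alpha\tau)=\mathbf M(\alpha)$ for all $\tau\in\mathrm{SEG}(L)$. Hence $V_\alpha=L$ and $s_\alpha=\infty$. So $\mathbf M'$ converges to a grammar for $L$.

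*After $A$ has appeared.* Now suppose that $A\subseteq L$. Let $S$ be the finite set of the $\alpha_n$ used in the first period. Put

$$b_n=\max(A\cup\{s_\alpha\mid\alpha\in S,\ s_\alpha\le n\}).$$

These numbers are nondecreasing and have a finite limit $b$.

Let $w_n$ be the first number in $T[n]$ that exceeds $b_n$, if there is one. If $w_n$ exists and $A\cup\{w_n\}\subseteq W_{\mathbf N(T[m]),n}$ for some $m\le n$, let $j_n=\mathbf N(T[m])$ for the largest such $m$. Otherwise let $j_n$ be the canonical grammar for $\mathrm{content}(T[n])\cap[0,b_n]$.

Define $\mathbf M'(T[n])=q(S,b_n,j_n)$, where $q$ is recursive and

$$W_{q(S,c,j)}=\begin{cases}\mathbb N,&\text{if }c<s_\alpha<\infty\text{ for some }\alpha\in S;\\ W_j,&\text{otherwise.}\end{cases}$$

The conjecture is $\mathbb N$ while $b_n<b$, and it is $W_{j_n}$ once $b_n=b$. If $L\subseteq[0,b]$, then $j_n$ converges to the canonical grammar for $L$. Otherwise $j_n$ converges to the final grammar of $\mathbf N$ on $T$. So $\mathbf M'$ **TxtEx**-identifies $T$.

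The conjectures of $\mathbf M'$ on $T$ form four consecutive blocks, some of which may be empty:

(I) the sets $H_\alpha$ with $\alpha\in S$;

(II) the set $\mathbb N$;

(III) a nondecreasing chain of sets between $A$ and $[0,b]$;

(IV) conjectures of $\mathbf N$ on $T$, in their original order, all including $A\cup\{w\}$, where $w$ is the first number in $T$ above $b$.

Within a block, each set occupies an interval of time. A return therefore requires a set that occurs in two blocks.

The set $\mathbb N$ occurs only in (II). A set in (III) is finite and includes $A$, so it does not occur in (I). It omits $w$, so it does not occur in (IV). Finally, suppose that $H_\alpha$ with $\alpha\in S$ occurs in (IV). Then $A\subseteq H_\alpha$, so $s_\alpha\le b<w$, and therefore $w\in C_\alpha$. This holds for at most one $\alpha$. So $\mathbf M'$ has at most one return on $T$. ∎

This gives the first half of the main result.

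**Theorem 11** *For $\mathcal L\in\mathbf{TxtEx}$ the following are equivalent.*

(a) $\mathcal L\in\mathbf{Dec}^1\mathbf{Ex}$.

(b) *$\mathcal L\in\mathbf{WrD}^k\mathbf{Ex}$ for some $k\in\mathbb N$.*

(c) *$\mathcal L_A\in\mathbf{DecEx}$ for some finite set $A$.*

**Proof.** Clearly (a) implies (b), and (c) implies (a) by Lemma 10. Let $\mathbf M$ witness (b).

Case 1: $\mathcal L$ is dense in $\mathbb N$. Take $\rho$ from Lemma 9(b), with $\mathcal F$ empty, and let $A=\mathrm{content}(\rho)$. Then $\sigma\mapsto\mathbf M(\rho\sigma)$ **DecEx**-identifies $\mathcal L_A$.

Case 2: Some finite $A$ has only finitely many supersets in $\mathcal L$. For each of them other than $\mathbb N$, add one of its non-elements to $A$. Then $\mathcal L_A\subseteq\{\mathbb N\}$, and a constant learner witnesses (c). ∎

We turn to the lower bounds. The following notation is used again in Section 7.

Let $U$ be $\mathbb N$ or $\mathbb N-\{0\}$. Put $\mathrm{gap}(X)=\min(U-X)$, with $\mathrm{gap}(X)=\infty$ if $U\subseteq X$. For $x\in U$, let $I_x=\{y\in U\mid y<x\}$.

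Fix an effective list $(\mathbf N_r,\rho_r)_{r\in\mathbb N}$ of all pairs consisting of a partial recursive learner and a member of $\mathrm{SEG}(U)$. By allowing repetitions, arrange that all numbers in $\rho_r$ are below $r$. We call $r$ a *requirement*.

An *$(r,x)$-sequence* is a $\sigma\supseteq\rho_r$ with $I_x\subseteq\mathrm{content}(\sigma)\subseteq U-\{x\}$. Let $\sigma_{r,x}$ be the first $(r,x)$-sequence $\sigma$ found by a fixed exhaustive search for which $\mathbf N_r(\sigma)$ is defined and $\mathrm{content}(\sigma)\subset W_{\mathbf N_r(\sigma)}$. If there is none, $\sigma_{r,x}$ is undefined. Considering a text for $U-\{x\}$ that begins with $\rho_r$ gives:

$$\text{if } r\le x \text{ and } \mathbf N_r\ \mathbf{TxtBc}\text{-identifies } U-\{x\}, \text{ then } \sigma_{r,x} \text{ is defined.}\tag{1}$$

We will use the languages with gap $x$ to make $\mathbf N_r$ output a conjecture to which Lemma 7 can be applied. That conjecture may have a larger gap, which must then be reserved for it. The next lemma distributes the gaps between these two jobs.

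**Lemma 12** *Let $\psi$ be partial recursive, with $I_x\subseteq W_{\psi(r,x,t)}$ whenever $x\in U$ and $\psi(r,x,t)$ is defined. There is a recursive function $\mathrm{job}_s(x)$ of $s\in\mathbb N$ and $x\in U$, with values of the forms $\mathrm{attack}(r)$ and $\mathrm{keep}(p)$, that has the following properties. Here $t_s(x)$ is the least $t\le s$ with $\mathrm{job}_t(x)=\cdots=\mathrm{job}_s(x)$.*

(a) *The limits $\mathrm{job}(x)=\lim_s\mathrm{job}_s(x)$ and $t(x)=\lim_s t_s(x)$ exist.*

(b) *If $\mathrm{job}(x)=\mathrm{keep}(p)$, then $\mathrm{gap}(W_p)=x$. If $\mathrm{job}(x)=\mathrm{attack}(r)$, then $r\le x$.*

(c) *For each $r$ there is an $x$ with $\mathrm{job}(x)=\mathrm{attack}(r)$ such that, if $p=\psi(r,x,t(x))$ is defined, then either $\mathrm{gap}(W_p)\in\{x,\infty\}$ or $\mathrm{job}(\mathrm{gap}(W_p))=\mathrm{keep}(p)$.*

**Proof.** For each $s$ we make a pass through $U$ in increasing order. During a pass, each requirement $r$ is *free*, *done*, or *waiting* with a grammar $p_r$. At the start of every pass all requirements are free. Pass $s$ treats $x$ as follows.

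(A) Suppose that some waiting $r$ has $x\notin W_{p_r,s}$. Take the least such $r$, put $\mathrm{job}_s(x)=\mathrm{keep}(p_r)$, and declare $r$ done. Every other waiting $r'$ with $x\notin W_{p_{r'},s}$ becomes free.

(B) Otherwise take the least free $r$ and put $\mathrm{job}_s(x)=\mathrm{attack}(r)$. If $\psi(r,x,t_s(x))$ halts within $s$ steps with a value $p$ such that $x\in W_{p,s}$, then $r$ becomes waiting with $p_r=p$. If not, $r$ is done.

This defines a recursive function. When a pass reaches $x$, at most $x$ requirements are not free. So $r\le x$ in (B).

We prove (a) by induction on $x$. Suppose that the status of all requirements on reaching $x$, including their grammars, is the same in almost all passes. The finitely many tests $x\in W_{p_r,s}$ stabilize. Hence so do $\mathrm{job}_s(x)$, then $t_s(x)$, and then the test in (B). So the status on reaching $x+1$ stabilizes as well.

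The limiting values form a single pass that obeys (A) and (B) with $t(x)$ in place of $t_s(x)$ and with all time bounds removed. From now on we consider only this pass.

If $r$ is waiting when $x$ is reached, then $I_x\subseteq W_{p_r}$. This follows by induction from the assumption on $\psi$ and the two rules, and it completes (b).

For (c), note that each use of (A) lowers the number of waiting requirements. So (B) is used infinitely often. A requirement $r$ is set free again only when a smaller one becomes done, and so at most $r$ times. It follows by induction that each $r$ is from some point on never free. Indeed, once this holds for all smaller requirements and $r$ has been set free for the last time, the next use of (B) selects $r$ if it is still free.

Let $x$ be the last number with $\mathrm{job}(x)=\mathrm{attack}(r)$. After $x$, the requirement $r$ is never free. Suppose that $p=\psi(r,x,t(x))$ is defined and $x'=\mathrm{gap}(W_p)\notin\{x,\infty\}$. Then $x'>x$, and $r$ waits until $x'$, where (A) applies. Since $r$ is not set free there, $\mathrm{job}(x')=\mathrm{keep}(p)$. ∎

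Now we prove the second half of the main result.

**Theorem 13** (a) $\mathbf{TxtEx}\not\subseteq\bigcup_k\mathbf{WrD}^k\mathbf{Bc}$.

(b) $\mathbf{Dec}^1\mathbf{Ex}\not\subseteq\mathbf{WrDBc}$.

**Proof.** Apply Lemma 12 to $\psi(r,x,t)=\mathbf N_r(\sigma_{r,x})$. Let $\mathcal L=\bigcup_{x\in U}\mathcal S_x$, where $\mathcal S_x$ is defined as follows.

- If $\mathrm{job}(x)=\mathrm{keep}(p)$, then $\mathcal S_x=\{W_p\}$.
- If $\mathrm{job}(x)=\mathrm{attack}(r)$ and $\sigma_{r,x}$ is undefined, then $\mathcal S_x=\{U-\{x\}\}$.
- If $\mathrm{job}(x)=\mathrm{attack}(r)$ and $\sigma_{r,x}$ is defined, then $\mathcal S_x$ consists of $\mathrm{content}(\sigma_{r,x})$, together with $W_{\mathbf N_r(\sigma_{r,x})}$ if this set has gap $x$.

All members of $\mathcal S_x$ have gap $x$. Infinitely many $x$ have an attack job, and for these $\mathcal S_x$ contains a subset of $U$. So $\mathcal L$ is dense in $U$.

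Also $\mathcal L\in\mathbf{TxtEx}$. From a text for $L\in\mathcal L$, a learner finds in the limit $x=\mathrm{gap}(L)$, the value $\mathrm{job}(x)$ and, for an attack job, the outcome of the search for $\sigma_{r,x}$. In the first two cases this gives a grammar for $L$. In the third case it outputs the canonical grammar for $\mathrm{content}(\sigma_{r,x})$ if all data seen lie in that set, and $\mathbf N_r(\sigma_{r,x})$ otherwise.

**Claim 14** *Suppose that $\mathbf N$ $\mathbf{WrD}^k\mathbf{Bc}$-identifies $\mathcal L$, and let $\rho$ be given by Lemma 9(b) for $\mathcal F=\{U,\mathbb N\}$. Then some proper extension of $\rho$ in $\mathrm{SEG}(\mathbb N)$ is a return of $\mathbf N$.*

**Proof.** Let $(\mathbf N_r,\rho_r)=(\mathbf N,\rho)$, and take $x$ from Lemma 12(c). If $\sigma_{r,x}$ were undefined, then $U-\{x\}\in\mathcal L$, contradicting (1). So $\sigma=\sigma_{r,x}$ is defined and $\mathrm{content}(\sigma)\in\mathcal L$. By the choice of $\rho$, the set $W_{\mathbf N(\sigma)}$ is neither $U$ nor $\mathbb N$, so its gap is finite. By Lemma 12(c) it belongs to $\mathcal L$. Lemma 7 proves the claim.

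For (a), take $U=\mathbb N$. The return given by Claim 14 contradicts the choice of $\rho$. So $\mathcal L\notin\mathbf{WrD}^k\mathbf{Bc}$ for every $k$.

For (b), take $U=\mathbb N-\{0\}$. Fix a learner whose conjecture on each $\sigma$ is $\mathbb N-\{\mathrm{gap}(\mathrm{content}(\sigma))\}$. It equals $\mathbf N_r$ for infinitely many $r$. Each such $r$ is attacked at some $x\ge r$, and then $\mathbb N-\{x\}\in\mathcal S_x$. Hence $\mathcal L$ is also dense in $\mathbb N$. By Lemma 9(a), a **WrDBc**-learner for $\mathcal L$ would have no return at all, contradicting Claim 14.

It remains to show that $\mathcal L\in\mathbf{Dec}^1\mathbf{Ex}$. By Lemma 10 it suffices to show that $\mathcal L_{\{0\}}\in\mathbf{DecEx}$.

Let $g_s(x)=p$ if $\mathrm{job}_s(x)=\mathrm{keep}(p)$. Let $g_s(x)=\psi(r,x,0)$ if $\mathrm{job}_s(x)=\mathrm{attack}(r)$ and this computation halts within $s$ steps. Otherwise let $g_s(x)=0$. Then $g(x)=\lim_s g_s(x)$ exists, and a member of $\mathcal S_x$ that contains $0$ must be $W_{g(x)}$.

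On input $\sigma$, compute $x=\mathrm{gap}(\mathrm{content}(\sigma))$ and the least $v\le|\sigma|$ with $g_v(x)=\cdots=g_{|\sigma|}(x)$. Output $f(x,v)$, where $f$ is recursive and

$$W_{f(x,v)}=\begin{cases}(W_{g_v(x)}\cup I_x)-\{x\},&\text{if }g_s(x)=g_v(x)\text{ for all }s\ge v;\\ \mathbb N-\{x\},&\text{otherwise.}\end{cases}$$

This learner **TxtEx**-identifies $\mathcal L_{\{0\}}$. Its conjecture has gap $x$, and $x$ never decreases along a text. While $x$ is fixed, it conjectures $\mathbb N-\{x\}$ for a possibly empty initial period, and one fixed set thereafter. So it is decisive. ∎

Together with the equality $\mathbf{DecEx}=\mathbf{WrDEx}$ [4, Theorem 21], this gives the whole picture.

**Corollary 15** *For every $k\ge1$,*

$$\mathbf{DecEx}=\mathbf{WrDEx}\subset\mathbf{Dec}^1\mathbf{Ex}=\mathbf{Dec}^k\mathbf{Ex}=\mathbf{WrD}^k\mathbf{Ex}\subset\mathbf{TxtEx}.$$

## 5 Vacillatory Learning

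Any finite bound on wrong returns removes the advantage of vacillation. The case $k=0$ is Theorem 27(a) of [4], and we adapt its argument.

**Theorem 16** *For every $k$, $\mathbf{WrD}^k\mathbf{Fex}_*=\mathbf{WrD}^k\mathbf{Ex}$.*

**Proof.** Let $\mathbf M$ $\mathbf{WrD}^k\mathbf{Fex}_*$-identify $\mathcal L$, and let $T$ be a text for a member of $\mathcal L$. Let $G_n$ be the graph whose vertices are the grammars $\mathbf M(T[0]),\ldots,\mathbf M(T[n])$. Join $i$ and $j$ if this list has a subsequence $i,j,i,j,\ldots,i,j$ of length $2k+4$.

Joined grammars generate the same set. Otherwise one of the two sets would be wrong, and $\mathbf M$ would return to it at least $k+1$ times.

Let $\mathbf M'(T[n])$ be the least grammar in the component of $\mathbf M(T[n])$ in $G_n$. Then $\mathbf M'$ and $\mathbf M$ have the same conjectures on $T$, and so the same returns. Only finitely many grammars are output by $\mathbf M$ on $T$, so $G_n$ stabilizes. Any two grammars that are output infinitely often are eventually joined. Hence $\mathbf M'$ converges. The reverse inclusion is trivial. ∎

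**Corollary 17** *For every $k\ge1$, $\mathbf{WrD}^k\mathbf{Fex}_*=\mathbf{Dec}^1\mathbf{Ex}$.*

We now turn to question (c). It is known that $\mathbf{TxtFex}_2\subseteq\mathbf{NUShBc}$ and $\mathbf{TxtFex}_3\not\subseteq\mathbf{NUShBc}$ [3]. We show that for OG-decisive learners the inclusion holds at every level.

Fix a learner $\mathbf M$, and let $F$ be a finite set of grammars. Call $(\sigma,F)$ *alternating* if, for all distinct $i,j\in F$, the outputs of $\mathbf M$ on the initial segments of $\sigma$ have $i,j,i$ as a subsequence. Say that $(\sigma,F)$ *fits* $L$ if $\sigma\in\mathrm{SEG}(L)$ and $\mathbf M(\sigma\tau)\in F$ for all $\tau\in\mathrm{SEG}(L)$. Such pairs are used for a lower bound in the proof of Theorem 31 of [4].

**Lemma 18** *Suppose that $\mathbf M$ $\mathbf{OGDFex}_*$-identifies $L$.*

(a) *Some alternating pair fits $L$.*

(b) *If an alternating pair $(\sigma,F)$ fits $L$, then $F$ contains a grammar for $L$ and no grammar for a proper superset of $L$.*

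**Proof.** (a) For $\sigma\in\mathrm{SEG}(L)$, let $R(\sigma)=\{\mathbf M(\sigma\tau)\mid\tau\in\mathrm{SEG}(L)\}$. Some $R(\sigma)$ is finite. Otherwise, by alternately forcing a new grammar and appending the next element of $L$, we would obtain a text for $L$ on which $\mathbf M$ outputs infinitely many grammars.

Choose $\sigma_0$ such that $F=R(\sigma_0)$ has least cardinality. Then $R(\sigma)=F$ for every extension $\sigma$ of $\sigma_0$ in $\mathrm{SEG}(L)$. So we can extend $\sigma_0$ within $\mathrm{SEG}(L)$ to make $\mathbf M$ output members of $F$ in any prescribed order. This yields the required pair.

(b) Consider a text for $L$ extending $\sigma$. Almost all outputs on it lie in $F$, so $W_j=L$ for some $j\in F$. If $i\in F$ and $W_i\supset L$, the subsequence $i,j,i$ violates OG-decisiveness on this text. ∎

**Theorem 19** $\mathbf{OGDFex}_*\subseteq\mathbf{NUShBc}$.

**Proof.** Let $\mathbf M$ $\mathbf{OGDFex}_*$-identify $\mathcal L$.

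Case 1: $\mathbb N\notin\mathcal L$.

List the alternating pairs effectively as $(\sigma_c,F_c)_{c\in\mathbb N}$, each one infinitely often. Given a text $T$, call $c$ *alive at* $n$ if

- $c\le n$ and $\mathrm{content}(\sigma_c)\subseteq\mathrm{content}(T[c])$, and
- $\mathbf M(\sigma_c\tau)\in F_c$ for all $\tau\in\mathrm{SEG}(\mathrm{content}(T[n]))$ with $\mathrm{ind}(\tau)\le n$.

If nothing is alive at $n$, let $\mathbf M'(T[n])$ be a grammar for $\mathbb N$. Otherwise let $c_n$ be the least number alive at $n$, and put

$$X_n=\bigcup\{W_i\mid i\in F_{c_n},\ \mathrm{content}(T[n])\subseteq W_i\},$$

$$W_{\mathbf M'(T[n])}=\begin{cases}\mathbb N,&\text{if }\mathbf M(\sigma_{c_n}\tau)\notin F_{c_n}\text{ for some }\tau\in\mathrm{SEG}(X_n);\\ X_n,&\text{otherwise.}\end{cases}$$

Both the set $X_n$ and the condition in the first line are r.e., uniformly in $T[n]$. So $\mathbf M'$ can be taken recursive.

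Let $T$ be a text for $L\in\mathcal L$. We first show that a correct conjecture is never abandoned. Suppose that $W_{\mathbf M'(T[n])}=L$. Since $L\ne\mathbb N$, the number $c_n$ is defined, $X_n=L$, and $(\sigma_{c_n},F_{c_n})$ fits $L$. Thus $c_n$ stays alive. No smaller number can become alive later, so $c_m=c_n$ for all $m\ge n$. It follows that $X_m\subseteq X_n=L$, while Lemma 18(b) gives $L\subseteq X_m$. Since the pair fits $L$, we get $W_{\mathbf M'(T[m])}=L$.

Next we show that a correct conjecture is reached. By Lemma 18(a) there is a least $c$ such that $(\sigma_c,F_c)$ fits $L$ and $\mathrm{content}(\sigma_c)\subseteq\mathrm{content}(T[c])$. Then $c_n=c$ for all large $n$. For large $n$, moreover, each $W_i$ with $i\in F_c$ that includes $\mathrm{content}(T[n])$ includes $L$. By Lemma 18(b), $X_n=L$, and so $W_{\mathbf M'(T[n])}=L$.

Case 2: $\mathbb N\in\mathcal L$.

Take $A$ from Lemma 2, and let $\mathbf M'$ be the learner of Case 1 for $\mathcal L-\{\mathbb N\}$. Define $\mathbf M''$ on $\sigma$ as follows. If $A\subseteq\mathrm{content}(\sigma)$, it conjectures $\mathbb N$. Otherwise its conjecture enumerates $W_{\mathbf M'(\sigma)}$, but stops as soon as all of $A$ has been enumerated.

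A conjecture that is cut off in this way is a finite superset of $A$, so it is not in $\mathcal L$. On texts for members of $\mathcal L-\{\mathbb N\}$, therefore, $\mathbf M''$ is correct exactly when $\mathbf M'$ is. On texts for $\mathbb N$ it is wrong until $A$ has appeared and correct from then on. ∎

The inclusion is proper, because $\mathbf{TxtFex}_2\subseteq\mathbf{NUShBc}$ [3] and $\mathbf{TxtFex}_2\not\subseteq\mathbf{OGDFex}_*$ [4, Theorem 31].

**Corollary 20** *For all $a\ge1$ and for $a=*$, $\mathbf{OGDFex}_a\subset\mathbf{NUShBc}$.*

## 6 Behaviourally Correct Learning

In contrast to Sections 4 and 5, every additional return helps a behaviourally correct learner.

**Theorem 21** *For every $k\ge1$, $\mathbf{ConsDec}^k\mathbf{Bc}\not\subseteq\mathbf{WrD}^{k-1}\mathbf{Bc}$.*

**Proof.** Say that the number $\langle j,\langle e,x\rangle\rangle$ has *level* $j$ and *label* $e$. Put

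$$C_{j,e}=\{\langle j,\langle e,x\rangle\rangle\mid x\in\mathbb N\},\qquad Y_{j,e}=\{\langle j,\langle e,x\rangle\rangle\mid x\in W_e\}.$$

Let $\mathcal B_0=\{\emptyset\}$. For $j\ge1$, let $\mathcal B_j$ consist of the finite subsets of all sets $C_{1,e_1}\cup\cdots\cup C_{j,e_j}$ for which $W_{e_1},\ldots,W_{e_j}$ are finite. Thus $\mathcal B_{j-1}\subseteq\mathcal B_j$. Define

$$\mathcal L=\mathcal B_k\cup\{B\cup Y_{j,e}\mid 1\le j\le k,\ B\in\mathcal B_{j-1},\ W_e\text{ is infinite}\}.$$

**Claim 22** $\mathcal L\in\mathbf{ConsDec}^k\mathbf{Bc}$.

**Proof.** On input with empty content, $\mathbf M$ conjectures $\emptyset$. Otherwise let $j$ be the highest level in $\sigma$, let $e$ be the label of the first number of that level, and put

$$W_{\mathbf M(\sigma)}=\begin{cases}\mathrm{content}(\sigma)\cup Y_{j,e},&\text{if }W_e\ne W_{e,|\sigma|};\\ \mathrm{content}(\sigma),&\text{otherwise.}\end{cases}$$

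The first condition is r.e., so this defines a learner, and the learner is consistent.

Let $T$ be a text for $L\in\mathcal L$. The values $j$ and $e$ stabilize on $T$. If $L$ is finite, the second line eventually always applies. If $L$ is infinite, the first line eventually always applies. In both cases almost all conjectures equal $L$.

The highest level in a conjecture is the current $j$, and $j$ never decreases. So it suffices to show that there is at most one return in each of the at most $k$ periods in which $j$ is constant.

In such a period, the conjectures first form a nondecreasing chain of sets $\mathrm{content}(T[m])\cup Y_{j,e}$, and then a nondecreasing chain of sets $\mathrm{content}(T[n])$. A return requires a set common to both chains. Such a set includes $Y_{j,e}$ and all data seen during the first chain, so it is the last set of the first chain. Hence there is at most one return in the period. This proves the claim.

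**Claim 23** $\mathcal L\notin\mathbf{WrD}^{k-1}\mathbf{Bc}$.

**Proof.** Let $\mathbf N$ **TxtBc**-identify $\mathcal L$. We find sequences $\lambda=\gamma_0\subset\gamma_1\subset\cdots\subset\gamma_k$ such that $\mathrm{content}(\gamma_j)\in\mathcal B_j$ and $\gamma_1,\ldots,\gamma_k$ are returns of $\mathbf N$.

Given $\gamma_{j-1}$, let $B$ be its content. By the recursion theorem there is an $e$ such that $W_e$ is enumerated by the procedure below. In it, $Y$ denotes the union of $B$ and the part of $Y_{j,e}$ enumerated so far. Initially no number is forbidden, and $\sigma_0=\gamma_{j-1}$. Go to stage $0$.

Stage $i$

1. Enumerate into $W_e$, one after another, new numbers $x$ for which $\langle j,\langle e,x\rangle\rangle$ is not forbidden. In parallel, search for a $\tau_i\supseteq\sigma_i$ with $\mathrm{content}(\tau_i)\subseteq Y$ and $\mathrm{content}(\tau_i)\subset W_{\mathbf N(\tau_i)}$. Stop when $\tau_i$ is found and at least one number has been enumerated.
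2. Search for a $y\in W_{\mathbf N(\tau_i)}-Y$. If one is found, forbid it.
3. Let $\sigma_{i+1}$ be a proper extension of $\tau_i$ with content $Y$. Go to stage $i+1$.

End stage $i$.

Let $Y^*=B\cup Y_{j,e}$. No forbidden number lies in $Y^*$.

Case 1: All stages end. Then $W_e$ is infinite, $Y^*\in\mathcal L$, and $\bigcup_i\sigma_i$ is a text for $Y^*$. The conjecture on each $\tau_i$ contains a forbidden number. So $\mathbf N$ fails on this text, a contradiction.

Case 2: Step 1 of some stage $i$ does not end. Again $W_e$ is infinite and $Y^*\in\mathcal L$. So $\mathbf N$ conjectures $Y^*$ on some extension of $\sigma_i$ in $\mathrm{SEG}(Y^*)$. Then the search succeeds, a contradiction.

Case 3: Step 2 of some stage $i$ does not end. Then $W_e$ is finite, so every subset of $Y^*$ is in $\mathcal B_j$. Moreover $\mathrm{content}(\tau_i)\subset W_{\mathbf N(\tau_i)}\subseteq Y^*$. Lemma 7 gives a return $\gamma_j\supset\tau_i$ in $\mathrm{SEG}(Y^*)$, as required.

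Finally, $\mathrm{content}(\gamma_k)$ has infinitely many supersets in $\mathcal B_k$. Choose one that is conjectured on none of $\gamma_1,\ldots,\gamma_k$. On a text for it extending $\gamma_k$, the learner $\mathbf N$ has $k$ wrong returns. This proves the claim and the theorem. ∎

**Corollary 24** *For every $k$, $\mathbf{Dec}^k\mathbf{Bc}\subset\mathbf{Dec}^{k+1}\mathbf{Bc}$ and $\mathbf{WrD}^k\mathbf{Bc}\subset\mathbf{WrD}^{k+1}\mathbf{Bc}$. The same holds for the consistent versions of these criteria.*

## 7 Consistency

It was shown in [4] that consistent explanatory learners can be made decisive, and that $\mathbf{NUShBc}=\mathbf{ConsNUShBc}$. Questions (a) and (b) ask whether decisive and Wr-decisive **TxtBc**-learners can likewise be made consistent. We show that they cannot, even if the given learner is explanatory and the new one is granted any fixed number of wrong returns.

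The reason is as follows. Suppose that a learner has conjectured and abandoned a finite set $Y$, and that the data then fill up $Y$. An inconsistent learner can keep its last conjecture. A consistent learner must either return to $Y$ or conjecture an element outside $Y$. We put a conjecture of the second kind into the class, and the extra element lets our own learner remain decisive.

**Theorem 25** $\mathbf{DecEx}\not\subseteq\bigcup_k\mathbf{ConsWrD}^k\mathbf{Bc}$.

**Proof.** We use the notation introduced before Lemma 12, with $U=\mathbb N$. Compute $\psi(r,x,t)$ as follows.

1. Search for $\sigma_{r,x}$. If it is found after $d$ steps, put
$$u=\max(\{d,t,x+1\}\cup\mathrm{content}(\sigma_{r,x})),\qquad Y=[0,u]-\{x\}.$$
2. Search for an $(r,x)$-sequence $\tau\in\mathrm{SEG}(Y)$ and a number $y\notin Y$ such that $\mathbf N_r(\tau)$ is defined and $\mathrm{content}(\tau)\cup\{y\}\subseteq W_{\mathbf N_r(\tau)}$. If they are found, put $D=\mathrm{content}(\tau)$ and output $p=\mathbf N_r(\tau)$.

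If step 1 does not end, let $u=\infty$. The objects $u,Y,\tau,y,D,p$ depend on $(r,x,t)$, and the relation $u\le s$ is decidable. When $p$ is defined, $I_x\subseteq D\subseteq W_p$. So Lemma 12 applies to $\psi$.

We define the *mode* of $x$ at stage $s$. It is $0$ if $\mathrm{job}_s(x)$ is a keep job. If $\mathrm{job}_s(x)=\mathrm{attack}(r)$, consider the computation of $\psi(r,x,t_s(x))$. The mode is $1$ if $s<u$. It is $3$ if $u\le s$ and the computation halts within $s$ steps. Otherwise it is $2$.

The *state* of $x$ at stage $s$ consists of $\mathrm{job}_s(x)$, $t_s(x)$ and the mode. For each $x$ the state converges. Let $\mathcal L=\bigcup_x\mathcal S_x$, where $\mathcal S_x$ is determined by the final state of $x$:

- Mode 0, with job $\mathrm{keep}(p)$: $\mathcal S_x=\{W_p\}$.
- Mode 1: $\mathcal S_x=\{\mathbb N-\{x\}\}$.
- Mode 2: $\mathcal S_x=\{E\mid I_x\subseteq E\subset Y\}$.
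- Mode 3: $\mathcal S_x$ consists of $D$, together with $W_p$ if $\mathrm{gap}(W_p)=x$.

Each $\mathcal S_x$ is nonempty; in mode 2 this is because $x+1\in Y-I_x$. All its members have gap $x$. So $\mathcal L$ is dense in $\mathbb N$.

**Claim 26** $\mathcal L\in\mathbf{DecEx}$.

**Proof.** All conjectures with gap $x$ that rest on a non-final state will be made equal to one set $J_x$.

Let $\beta_s(x)=s$ if the mode of $x$ at stage $s$ is 0 or 1. In modes 2 and 3, let $\beta_s(x)$ be the current value of $u$. Thus $t_s(x)\le\beta_s(x)\le s$ in every mode. Put

$$J_x=I_x\cup\bigcup_s\big([0,\beta_s(x)]-\{x\}\big).$$

This set has gap $x$ and is r.e. uniformly in $x$.

If the final mode is 2 or 3, then $J_x$ is the final $Y$. Indeed, for the final $u$ we have $\beta_s(x)\le s<u$ when $s<u$. When $s\ge u$ we have $s\ge t(x)$, and so $\beta_s(x)=u$.

On input $\sigma$, the learner $\mathbf M$ computes $x=\mathrm{gap}(\mathrm{content}(\sigma))$ and the state of $x$ at stage $|\sigma|$. From these it selects a set, its *plan*:

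- Mode 0, with job $\mathrm{keep}(p)$: the plan is $(W_p\cup I_x)-\{x\}$.
- Mode 1: the plan is $\mathbb N-\{x\}$.
- Mode 2: the plan is $I_x\cup\mathrm{content}(\sigma')$, where $\sigma'$ is the longest initial segment of $\sigma$ for which this set is a proper subset of $Y$. The segment $\lambda$ always qualifies.
- Mode 3: the plan is $D$ if $y\notin\mathrm{content}(\sigma)$, and $W_p-\{x\}$ otherwise.

Every plan has gap $x$. Let $e$ be a grammar for the plan. For the plans of mode 2 and for $D$, take the canonical grammar. For the other plans, compute it from $x$ and the state alone.

Let $v$ be least such that the state of $x$ is constant from stage $v$ to stage $|\sigma|$. Put $\mathbf M(\sigma)=f(x,v,e)$, where the grammar $f(x,v,e)$ works as follows. It enumerates $W_{e,s}$ for every $s\ge v$ such that the state of $x$ is constant from $v$ to $s$. If the state ever changes after $v$, it also enumerates $J_x$.

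If the state never changes after $v$, the conjecture is the plan. Suppose instead that it first changes at stage $s+1$. Then $W_{e,s}\subseteq J_x$, as we check according to the mode at stage $s$.

- In modes 0 and 1, $\beta_s(x)=s$ and $W_{e,s}\subseteq[0,s]-\{x\}$.
- In mode 2, $W_e\subseteq Y=[0,\beta_s(x)]-\{x\}$.
- Mode 3 can end only through a change of job. So $t_{s+1}(x)=s+1$, which gives $\beta_{s+1}(x)=s+1$. Again $W_{e,s}\subseteq[0,s]-\{x\}$.

So in this case the conjecture is exactly $J_x$.

On a text for $L\in\mathcal S_x$, the gap of the data converges to $x$, and then $v$ converges. By the list of plans, $e$ converges to a grammar for $L$. In mode 3 this uses $y\in W_p-D$. Hence $\mathbf M$ **TxtEx**-identifies $\mathcal L$.

Along any text the gap of the data never decreases, and each conjecture has the same gap as the data. So it suffices to check decisiveness in a period during which this gap is a fixed $x$. There $\mathbf M$ conjectures $J_x$ for a possibly empty initial period, and afterwards the plans of the final state.

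- In modes 0 and 1 there is only one plan.
- In mode 2, $J_x=Y$ is followed by a nondecreasing chain of proper subsets of $Y$.
- In mode 3 the order is $Y$, $D$, $W_p-\{x\}$, with some of these possibly absent. The last set is used only if $y$ has appeared in the data. Then $y\ne x$, so this set contains $y$, whereas $Y$ and $D$ do not.

In no case is there a return. This proves the claim.

**Claim 27** *For every $k$, $\mathcal L\notin\mathbf{ConsWrD}^k\mathbf{Bc}$.*

**Proof.** Suppose that $\mathbf N$ $\mathbf{ConsWrD}^k\mathbf{Bc}$-identifies $\mathcal L$. By density, every sequence begins a text for a member of $\mathcal L$. So $\mathbf N$ is total, and $\mathrm{content}(\sigma)\subseteq W_{\mathbf N(\sigma)}$ for all $\sigma$.

Take $\rho$ from Lemma 9(b) with $\mathcal F=\{\mathbb N\}$. Let $(\mathbf N_r,\rho_r)=(\mathbf N,\rho)$, and take $x$ from Lemma 12(c). We obtain a contradiction for each possible final mode of $x$.

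Case 1: The final mode is 1. Then $\sigma_{r,x}$ is undefined and $\mathbb N-\{x\}\in\mathcal L$. This contradicts (1).

Case 2: The final mode is 2. Since $\mathbf N$ is consistent and the search in step 2 fails,

$$\mathrm{content}(\tau)\subseteq W_{\mathbf N(\tau)}\subseteq Y\quad\text{for every }(r,x)\text{-sequence }\tau\in\mathrm{SEG}(Y).\tag{2}$$

Let $\sigma=\sigma_{r,x}$. Then $I_x\subseteq\mathrm{content}(\sigma)\subset W_{\mathbf N(\sigma)}\subseteq Y$, so $\mathrm{content}(\sigma)\in\mathcal L$.

If $W_{\mathbf N(\sigma)}\ne Y$, then this set is also in $\mathcal L$, and Lemma 7 gives a return properly extending $\sigma$.

If $W_{\mathbf N(\sigma)}=Y$, choose $j$ with $W_{\mathbf N(\sigma\#^j)}=\mathrm{content}(\sigma)$. Extend $\sigma\#^j$ to a sequence $\tau$ with content $Y$. By (2), $W_{\mathbf N(\tau)}=Y$. Again there is a return properly extending $\sigma$.

Since $\rho\subseteq\sigma$, both alternatives contradict the choice of $\rho$.

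Case 3: The final mode is 3. The sequence $\tau$ found in step 2 extends $\rho$, so $W_p=W_{\mathbf N(\tau)}\ne\mathbb N$. By Lemma 12(c), $W_p\in\mathcal L$. Also $D=\mathrm{content}(\tau)\in\mathcal L$ and $D\subset W_p$. Lemma 7 gives a return properly extending $\rho$, a contradiction.

This proves the claim and the theorem. ∎

Since $\mathbf{DecEx}\subseteq\mathbf{DecBc}\subseteq\mathbf{WrDBc}$, questions (a) and (b) have negative answers.

**Corollary 28** (a) $\mathbf{ConsWrDBc}\subset\mathbf{WrDBc}$.

(b) $\mathbf{ConsDecBc}\subset\mathbf{DecBc}$.

The learner of Claim 26 is decisive on every text. So part (b) also holds if decisiveness is required on all texts, and not only on texts for members of the class.

## 8 Summary and Open Problems

For a class in **TxtEx**, the least bound on the number of returns that an explanatory learner can achieve is $0$, $1$ or $\infty$. All three values occur, and the value is the same if only wrong returns are counted. It is at most $1$ exactly when, for some finite set, the members of the class that include this set are decisively learnable. Allowing vacillation does not change the value. For behaviourally correct learners, the finite bounds give a strict hierarchy.

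The three questions of [4] have the following answers.

| Question | Answer | Result |
|---|---|---|
| $\mathbf{ConsWrDBc}=\mathbf{WrDBc}$? | No | Corollary 28(a) |
| $\mathbf{ConsDecBc}=\mathbf{DecBc}$? | No | Corollary 28(b) |
| $\mathbf{OGDFex}_a\subseteq\mathbf{NUShBc}$ for $a\ge3$ and $a=*$? | Yes | Theorem 19 |

We leave two further questions open.

(a) By [4], explanatory learners never need to return to a conjecture containing elements outside the target. The single return in Lemma 10 may be of this kind. Does every class in $\mathbf{Dec}^1\mathbf{Ex}$ have an explanatory learner that avoids such returns and still makes only boundedly many returns?

(b) Does Theorem 25 remain true if **DecEx** is replaced by strongly decisive explanatory learning in the sense of [12]?

## References

[1] G. Baliga, J. Case, W. Merkle, F. Stephan and R. Wiehagen. When unlearning helps. *Information and Computation*, 206:694–709, 2008.

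[2] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[3] L. Carlucci, J. Case, S. Jain and F. Stephan. Non-U-shaped vacillatory and team learning. *Journal of Computer and System Sciences*, 74:409–430, 2008.

[4] L. Carlucci, S. Jain, E. Kinber and F. Stephan. Variations on U-shaped learning. *Information and Computation*, 204:1264–1294, 2006. Statement numbers and the list of questions are cited from the authors' manuscript.

[5] J. Case. The power of vacillation in language learning. *SIAM Journal on Computing*, 28:1941–1969, 1999.

[6] J. Case and T. Kötzing. Strongly non-U-shaped learning results by general techniques. In *Proceedings of the 23rd Conference on Learning Theory*, 2010.

[7] J. Case and C. Lynes. Machine inductive inference and language identification. In *Proceedings of ICALP 1982*, volume 140 of *Lecture Notes in Computer Science*, pages 107–115. Springer, 1982.

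[8] V. Doskoč and T. Kötzing. Maps of restrictions for behaviourally correct learning. In *Proceedings of Computability in Europe*, 2022.

[9] M. Fulk. Prudence and other conditions on formal language learning. *Information and Computation*, 85:1–11, 1990.

[10] M. Fulk, S. Jain and D. Osherson. Open problems in systems that learn. *Journal of Computer and System Sciences*, 49:589–604, 1994.

[11] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[12] T. Kötzing and R. Palenta. A map of update constraints in inductive inference. *Theoretical Computer Science*, 650:4–24, 2016. arXiv:1404.7527.

[13] T. Kötzing, M. Schirneck and K. Seidel. Normal forms in semantic language identification. In *Proceedings of the 28th International Conference on Algorithmic Learning Theory*, PMLR 76:493–516, 2017.

[14] D. Osherson, M. Stob and S. Weinstein. *Systems that Learn*. MIT Press, 1986.

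[15] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.
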